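# A Reduction of Imitation Learning with Stationary Deterministic Policies to I.I.D. Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

DAgger learns a stationary deterministic policy whose number of mistakes grows linearly with the horizon $T$, but its analysis needs a no-regret learner for the policy class. Many classes that are easy to learn from i.i.d. data, including linear classifiers under 0-1 loss, have no such learner. We show that the assumption can be removed. For every class of finite VC dimension $d$, a new algorithm obtains a stationary deterministic policy with the same linear guarantee, up to a constant factor, from $(dT)^{O(d)}$ episodes. It assumes nothing about the dynamics and extends to continuous actions. We also determine the price of stationarity. Up to logarithmic factors in the exponent, the optimal number of episodes is $\exp(\min\{d,\sqrt T\})$, whereas a non-stationary policy needs only polynomially many in $d$ and $T$.

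## 1 INTRODUCTION

A controller trained to imitate an expert is tested on the states that its own actions produce. As a result, a classifier with error $\epsilon$ on the expert's states can incur an extra cost of order $T^2\epsilon$ over $T$ steps (Ross and Bagnell, 2010). Querying the expert on the learner's states can bring this down to order $T\epsilon$. Forward training does so with any supervised learner, but uses a different classifier at each time step. DAgger (Ross et al., 2011) does so with a single stationary deterministic policy.

DAgger's guarantee rests on a stronger assumption. As Ross et al. (2011) point out, earlier reductions need only classification, while theirs needs a no-regret method or a strongly convex loss. Under 0-1 loss, a no-regret learner exists only for classes of finite Littlestone dimension (Littlestone, 1988; Ben-David et al., 2009), which excludes even thresholds on the line. This leaves a basic question: is learnability from i.i.d. data enough to learn one stationary policy whose errors do not compound?

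We show that it is. Our algorithm works for every class of finite VC dimension and every system, and its number of episodes is polynomial in $T$. The condition on the class is the weakest possible, since it is already needed for supervised learning. To our knowledge, no bound subexponential in $T$ was known in this generality.

The degree of the polynomial grows linearly with the VC dimension $d$, and we prove that it must. The growth stops near $d=\sqrt T$. If the policy may have $\kappa$ times the classification error of the class, the optimal number of episodes is $\exp(\min\{d,\sqrt{T/\kappa}\})$, up to logarithmic factors in the exponent. In particular, a method that returns a stationary policy after a number of episodes polynomial in both $d$ and $T$ cannot improve on $T^2\epsilon$ by more than logarithmic factors.

Section 2 gives the setting and reviews earlier approaches. Section 3 presents the algorithm and states our results. Section 4 proves the upper bounds and Section 5 the lower bound.

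## 2 PRELIMINARIES

The system is an unknown Markov decision process with horizon $T\ge2$. We take the state space to be countable, only to avoid questions of measurability. In an *episode*, the learner controls the system for $T$ steps, in any way it likes, and sees each state $s$ with the expert's action $\pi^*(s)$. A policy is *stationary* if its action, or distribution over actions, depends only on the current state. We write $d_\pi$ for the distribution of states under $\pi$, averaged over the $T$ steps.

We consider two cases. In the *binary case*, actions lie in $\{0,1\}$ and $\ell(a,y)=|a-y|$. In the *continuous case*, actions lie in $[0,1]$ and $\ell(a,y)\in[0,1]$ is convex and 1-Lipschitz in $a$. For a function $p$ from states to $[0,1]$, let $\ell(s,p)=\ell(p(s),\pi^*(s))$. We want a stationary policy with small loss under its own distribution,
$$L(\pi)=\mathbb E_{s\sim d_\pi}[\ell(s,\pi)].$$

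The learner knows a class $\Pi$ of stationary deterministic policies. Neither the expert nor the learned policy has to belong to $\Pi$. The quality of the class is measured by
$$\epsilon=\sup_D\ \inf_{h\in\Pi}\ \mathbb E_{s\sim D}[\ell(s,h)],$$
where $D$ ranges over finite mixtures of the distributions $d_\pi$ of stationary deterministic policies. This is the error reduction assumption of Ross et al. (2011), restricted to distributions that the system can produce. Our algorithms do not need to know $\epsilon$.

Learnability from i.i.d. data is measured by the Rademacher complexity
$$R_n=\sup_{s_1,\dots,s_n}\mathbb E\Big[\sup_{h\in\Pi}\frac1n\sum_{i=1}^n\sigma_ih(s_i)\Big],$$
where the $\sigma_i$ are independent uniform signs. We use the following standard facts (Shalev-Shwartz and Ben-David, 2014).

- Taking the convex hull of $\Pi$ does not change $R_n$, and $R_n\le R_m$ when $m$ divides $n$.
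- On $n$ i.i.d. examples, with probability at least $1-2e^{-2nx^2}$, every $h\in\Pi$ has empirical loss within $2R_n+x$ of its true loss.
- A binary class of VC dimension $d\ge1$ has $R_n=O(\sqrt{d/n})$ and labels $n$ states in at most $(n+1)^d$ ways. Its disagreement sets $\{h\ne h'\}$ have VC dimension $O(d)$.

### 2.1 Supervised Approach and Forward Training

Let $J(\pi)$ be the expected total cost of $\pi$, with immediate costs in $[0,1]$. Training on the expert's states guarantees only $J(\pi)\le J(\pi^*)+T^2\epsilon$. A bound on $L$ gives more whenever the expert can recover from mistakes.

**Theorem 2.1** (Ross et al., 2011). *In the binary case, suppose that at every reachable state and time, one deviation from the expert raises the expert's cost-to-go by at most $u$. Then $J(\pi)\le J(\pi^*)+uTL(\pi)$.*

Forward training (Ross and Bagnell, 2010) fits the classifier for step $t$ on the states produced by the first $t-1$ classifiers. After polynomially many episodes in $d$ and $T$, its loss is within $1/T$ of the best loss in $\Pi$ under its own distribution. It relies on the fact that training step $t$ cannot affect earlier steps, which fails for a stationary policy. SEARN (Daumé III et al., 2009) and SMILe (Ross and Bagnell, 2010) train stationary stochastic mixtures. SMILe's near-linear guarantee holds only for certain problems.

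### 2.2 No-Regret Approaches

DAgger gives the losses $\mathbb E_{s\sim d_{\pi_i}}[\ell(s,\cdot)]$ of its successive policies to an online learner. If the learner has no regret, one of these policies has loss close to $\epsilon$. Li and Zhang (2022) implement this with a classification oracle and stochastic policies, for finite classes with a small separator set. Li and Zhang (2024) replace the separator set by samples from a distribution that covers every $d_\pi$. Their bounds are polynomial in the coverage ratio, which can be exponential in $T$. When the expert belongs to $\Pi$, sharp guarantees are available without interaction (Foster et al., 2024). The difficulty studied here arises when $\epsilon>0$.

Two results outside imitation learning are close to ours. Montasser et al. (2021) learn a fixed classifier against an attacker that reacts to it, assuming finite Littlestone dimension. Voitovych et al. (2026) learn VC classes under any process that can be simulated. Their process does not react to the predictions, and their predictor is updated after every label.

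### 2.3 Related Techniques

Our main algorithm predicts at states where the remaining candidates cannot be split further. This idea comes from shattering-based active learning (Hanneke, 2012) and prediction with abstention (Goel et al., 2023). Adding constraints until none can be satisfied, then applying duality, follows Papadimitriou and Roughgarden (2008). The comparison with a uniformly random policy is from Kearns et al. (1999). Our second algorithm runs exponential weights on covers built from a dominating distribution, as in Haghtalab et al. (2020). The lower bound uses a counter, as do lower bounds for policy iteration (Fearnley, 2010), and hides control states behind random labels, as in Sekhari et al. (2021).

## 3 RECURSIVE POLICY EXTENSION

Correcting a stationary policy at a state visited late in an episode may change what it does early in the episode. Our algorithm, RePEx (Recursive Policy Extension), therefore grows a *partial* policy whose actions are never revised. Running a partial policy means following it until the episode ends or until it meets a state where it is undefined. In the second event we say that it *halts*.

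An action is assigned at a state only when a mistake there would also count against the surviving candidate policies. If the partial policy halts often, the candidates must still disagree at the halting states. We then split them according to their values at those states and recurse. The recursive call eliminates some of the pieces, which narrows the disagreement. Each level of recursion fits one more random sign, so the Rademacher complexity limits the depth.

**Parameters.** Fix $\eta\le1/4$ with $1/\eta$ an integer, $\gamma\le\eta/24$, and an integer $m$ with $R_m<\eta/16$. Let $\tau=\gamma/(3m)$. Let $n$ be the least multiple of $m$ above $C_0(T+m)\log(Tm/\gamma)/\tau^2$, for a large absolute constant $C_0$.

To *round* a number is to take the nearest action in $\{0,1\}$ in the binary case, and in $\{0,\eta,2\eta,\dots,1\}$ in the continuous case. Define
$$\phi(x)=(\tfrac12-2\eta)\,x\quad\text{(binary)},\qquad \phi(x)=x-2\eta\quad\text{(continuous)}.$$

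**Cells.** Let $F$ be the set of finite convex combinations of members of $\Pi$. The algorithm keeps a set $V\subseteq F$ of candidates, which only shrinks. A *cell* is a subset $c\subseteq F$. It is *dead* if $c\cap V=\emptyset$, and *alive* otherwise. For a living cell, let
$$\mathrm{lo}_V(c,s)=\inf_{p\in c\cap V}p(s),\qquad \mathrm{hi}_V(c,s)=\sup_{p\in c\cap V}p(s).$$
For a dead cell, set both to $0$. The *width* is $\mathrm{wd}_V=\mathrm{hi}_V-\mathrm{lo}_V$. It cannot increase as $V$ shrinks.

Given a distribution $\lambda$ over cells and a distribution $\mu$ over states, draw $c\sim\lambda$, $s\sim\mu$ and a uniform sign $\sigma$ independently. We define $\mathrm{Split}(\lambda,\mu,V)$ as the distribution of the *child* $c^\sigma$, where
$$c^+=\{p\in c\cap V:\ p(s)\ge \mathrm{hi}_V(c,s)-\eta/8\},$$
$$c^-=\{p\in c\cap V:\ p(s)\le \mathrm{lo}_V(c,s)+\eta/8\}.$$
Both children of a living cell are nonempty. Once created, this distribution is not affected by later changes to $V$.

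> **Algorithm 3.1: RePEx.**
>
> Set $V\leftarrow F$. Call Extend$(\lambda_0,0)$, where $\lambda_0$ is the point mass on the cell $F$. Output the recorded policy with the smallest recorded loss.
>
> **Extend**$(\lambda,j)$. Let $g$ be the partial policy that is defined nowhere. Repeat Steps 1–4.
>
> 1. Draw $n$ cells from $\lambda$. If a fraction at least $(3j+2)\tau$ of them are dead, return.
> 2. At each state $s$ where $g$ is undefined and the mean of $\mathrm{wd}_V(c,s)$ over these cells is at most $\eta$, set $g(s)$ to the rounded mean of $\mathrm{lo}_V(c,s)$.
> 3. Run $g$ for $n$ episodes. If it halts in at most $2\gamma n$ of them, go to Step 5.
> 4. Let $\mu$ be the distribution of the state where $g$ halts, given that it halts. Call Extend$(\mathrm{Split}(\lambda,\mu,V),\,j+1)$.
> 5. Complete $g$ to a policy $\pi$ using action $0$. Draw $n$ labeled states independently from $d_\pi$, and let $\hat L$ denote average loss on them. Record $\pi$ and $\hat L(\pi)$. Remove from $V$ every $p$ with $\hat L(p)\ge\phi(\hat L(\pi))-6\gamma$, and return.

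All calls share $V$, while each has its own $g$. To sample from $\mu$, we store the current $g$ and run it repeatedly until it halts. Drawing a cell at depth $j$ takes one such sample for each of the $j$ splits.

**Theorem 3.1.** *In the binary case, let $\Pi$ have VC dimension $d$ and let $\alpha\in(0,1]$. With probability at least $9/10$, RePEx stops within $(dT/\alpha)^{O(d/\alpha^2)}$ episodes and outputs a stationary deterministic policy with*
$$L(\hat\pi)\le(2+\alpha)\,\epsilon+1/T.$$

With Theorem 2.1, this gives $J(\hat\pi)\le J(\pi^*)+(2+\alpha)uT\epsilon+u$. Finite VC dimension is also necessary for such a guarantee, since a system whose state never changes poses an ordinary PAC learning problem.

**Theorem 3.2.** *In the continuous case, let $\alpha\in(0,1)$ and suppose $R_m<\alpha/64$. With probability at least $9/10$, RePEx stops within $(mT/\alpha)^{O(m)}$ episodes and outputs a stationary deterministic policy with $L(\hat\pi)\le\epsilon+\alpha$.*

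Thus any fixed accuracy costs polynomially many episodes in $T$, for every class with $R_n\to0$. In both theorems, capping the number of episodes, repeating $O(\log(1/\delta))$ times and validating raises the confidence to $1-\delta$, with a slightly larger additive term.

**Computation.** The cells and $V$ are defined by linear constraints on the values of $p$ at finitely many states. In the binary case, the labelings of these states by $\Pi$ can be listed, one state at a time, by calls to an empirical risk minimizer. Then $\mathrm{lo}$ and $\mathrm{hi}$ are linear programs, and Step 2 can be evaluated at a state when that state is met. For fixed $d$ and $\alpha$, both training and execution need polynomially many calls in $T$.

**Dependence on the Dimension.** When $d$ is large, a different algorithm does better. It can also trade accuracy for episodes.

**Theorem 3.3.** *In the binary case, let $3\le\kappa\le T$. There is an algorithm that uses $(dT)^{O(\sqrt{T/\kappa})}$ episodes and, with probability at least $9/10$, outputs a stationary deterministic policy with $L(\hat\pi)\le\kappa\epsilon+1/T$.*

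The lower bound applies to every stationary policy, including stochastic policies and policies outside $\Pi$.

**Theorem 3.4.** *There are an absolute constant $C_1$ and, for each $d$, a class of linear classifiers of VC dimension $d$ with the following property. Let $1\le m\le d$ and $q\ge2$ be integers with*
$$K:=C_1m^2q\log q\,\log T\le T/2.$$
*For every learner that uses at most $q^m-2$ episodes and outputs a stationary policy, there are a system and an expert with $\epsilon\le K/T$ on which $L(\hat\pi)\ge1/64$ with probability at least $1/2$.*

Let $N^*(d,T,\kappa)$ be the least number of episodes that suffices, for every class of VC dimension at most $d$, to output a stationary policy with $L\le\kappa\epsilon+1/T$ with probability $9/10$.

**Corollary 3.1.** *For $3\le\kappa\le T$ and an absolute constant $c_1>0$,*
$$2^{\lfloor\min\{d,\;c_1\sqrt{T/(\kappa\log T)}\}\rfloor}-1\ \le\ N^*(d,T,\kappa)\ \le\ (dT)^{O(\min\{d,\sqrt{T/\kappa}\})}.$$
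*For fixed $d$ and $\kappa$, also $N^*(d,T,\kappa)\ge T^{d-o(1)}$.*

*Proof.* The upper bound is Theorem 3.1 with $\alpha=1$, together with Theorem 3.3. If $1\le K\le T/(256\kappa)$, then $\kappa K/T+1/T<1/64$, so Theorem 3.4 gives $N^*\ge q^m-1$. Take $q=2$ for the first lower bound. Take $m=d$ and $q=\Theta(T/(\kappa d^2\log^2T))$ for the second. ∎

Finally, consider any learner that outputs a stationary policy after polynomially many episodes in $d$ and $T$. Apply Theorem 3.4 with $q=2$ and $d=m=\Theta(\log T)$, and let the cost be the 0-1 loss, so that $u=1$. Then $\epsilon=O(\log^3T/T)$, and with probability at least $1/2$,
$$J(\hat\pi)-J(\pi^*)\ge T/64=\Omega(T^2\epsilon/\log^3T).$$
On the same systems, forward training has total cost $O(\log^3T)$.

## 4 THEORETICAL ANALYSIS

### 4.1 Sampling Errors

A *pass* is one execution of the loop of Extend, in any call. We number passes in the order in which they start. Let
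$$k=2+\lfloor8T/(\gamma\tau\eta)\rfloor,\qquad N=2k^m.$$

A state is *bad* in a pass if one of the two means of Step 2 at that state differs by more than $\eta/4$ from its expectation under $\lambda$. At Step 5, a state is *certified* if $g$ is defined there and the state has not been bad in any pass so far.

The run is *accurate* if the following hold in each of its first $N$ passes, and in each execution of Step 5 reached from one of them.

- **(a)** The fraction of dead cells in Step 1 is within $\tau$ of its expectation. The halting frequency in Step 3 is within $\gamma$ of its expectation.
- **(b)** Every stationary policy with rounded actions meets a state that is bad in this pass with probability at most $\gamma/(3N)$.
- **(c)** In Step 5, $\hat L(\pi)$ and the fraction of certified states are within $\gamma$ of their expectations. For all $h\in\Pi$, $\hat L(h)$ is within $2R_n+\gamma$ of its expectation.

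**Lemma 4.1.** *The run is accurate with probability at least $19/20$.*

*Proof.* Every sample is fresh, so we condition on the past. By Hoeffding's inequality and uniform convergence, each instance of (a) or (c) fails with probability $O(e^{-2n\tau^2})$.

For (b), a fixed state is bad with probability at most $4e^{-n\eta^2/8}$. Let $Y$ be the probability that an episode with uniformly random rounded actions meets a bad state. Then $\mathbb E[Y]\le4Te^{-n\eta^2/8}$. Any policy with rounded actions meets a bad state with probability at most $(1+1/\eta)^TY$. By Markov's inequality, (b) fails with probability at most
$$(12NT/\gamma)\,(1+1/\eta)^T\,e^{-n\eta^2/8}.$$
Since $\log N=O(m\log(Tm/\gamma))$, a union bound over $N$ passes proves the lemma when $C_0$ is large enough. ∎

### 4.2 Guarantees for Recursive Policy Extension

The next three lemmas concern the first $N$ passes of an accurate run. By (a), whenever a call at depth $j$ gets past Step 1,
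$$\Pr_{c\sim\lambda}[c\text{ is dead}]\le(3j+3)\tau. \tag{1}$$

**Lemma 4.2.** *No call is made at depth $m$.*

*Proof.* Suppose one is made. Let $\lambda_i=\mathrm{Split}(\lambda_{i-1},\mu_i,V_i)$, for $i=1,\dots,m$, be the distributions along the chain of calls, and regard them as fixed. Draw $s_i\sim\mu_i$ and signs $\sigma_i$, all independently. Let $F=c_0\supseteq c_1\supseteq\dots\supseteq c_m$ be the resulting cells, so that $c_i\sim\lambda_i$. Let $w_i$ and $z_i$ be the length and the midpoint of the interval
$$[\mathrm{lo}_{V_i}(c_{i-1},s_i),\ \mathrm{hi}_{V_i}(c_{i-1},s_i)].$$

In the pass that created $\mu_i$, the halting probability was at least $\gamma$ by (a). Hence, by (b), $s_i$ is bad in that pass with probability at most $1/3$. Step 2 left $g$ undefined at $s_i$, so if $s_i$ is not bad, its expected width under $\lambda_{i-1}$ exceeds $3\eta/4$. As $c_{i-1}$ is independent of $s_i$, we get $\mathbb E[w_i]\ge\eta/2$.

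Every $p\in c_m$ satisfies $\sigma_i(p(s_i)-z_i)\ge w_i/2-\eta/8$ for all $i$. The cell $c_m$ is empty only if $c_{m-1}\cap V_m=\emptyset$, which by (1) has probability at most $3m\tau=\gamma$. Moreover,
$$\sup_{p\in F}\sum_{i=1}^m\sigma_i(p(s_i)-z_i)\ \ge\ \sum_{i=1}^m\Big(\frac{w_i}2-\frac\eta8\Big)-\frac{3m}2\,I(c_m=\emptyset),$$
because the left side is always at least $-m$ and each $w_i\le1$.

The sign $\sigma_i$ is independent of $z_i$, so $\mathbb E[\sigma_iz_i]=0$. The signs are also independent of the states. Taking expectations and dividing by $m$ gives
$$R_m\ge\eta/4-\eta/8-3\gamma/2\ge\eta/16,$$
which contradicts the choice of $m$. ∎

**Lemma 4.3.** *When Extend$(\lambda,j)$ returns, a cell drawn from $\lambda$ is dead with probability at least $(3j+1)\tau$.*

*Proof.* For a return from Step 1, this follows from (a). Consider a return from Step 5. Define
$$\ell_V(c,s)=\inf_{p\in c\cap V}\ell(s,p),$$
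with value $1$ if $c$ is dead. This quantity cannot decrease as $V$ shrinks.

Let $s$ be certified, and write $y=\pi^*(s)$. Consider the pass in which $g(s)$ was assigned, and let $\hat a$ be the mean before rounding. Every cell satisfies
$$\ell_V(c,s)\ge\ell(\mathrm{lo}_V(c,s),y)-\mathrm{wd}_V(c,s).$$
Since $s$ was not bad, its expected width was at most $5\eta/4$, and the expectation of $\mathrm{lo}_V(c,s)$ was within $\eta/4$ of $\hat a$. Jensen's inequality gives $\mathbb E_{c\sim\lambda}[\ell_V(c,s)]\ge\ell(\hat a,y)-3\eta/2$.

In the continuous case, rounding changes the loss by at most $\eta/2$. In the binary case, $g(s)\ne y$ implies $\ell(\hat a,y)\ge1/2$. In both cases,
$$\mathbb E_{c\sim\lambda}[\ell_V(c,s)]\ge\phi(\ell(s,\pi)). \tag{2}$$
By monotonicity, (2) still holds at the start of Step 5.

By (a), the final $g$ halts with probability at most $3\gamma$. With (b), the uncertified states have mass at most $4\gamma$ under $d_\pi$. By (c), they form a fraction at most $5\gamma$ of the sample.

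Let $G(c)\in[0,1]$ be the average of $\ell_V(c,s)$ over the sample, before $V$ is updated, and let $x=\phi(\hat L(\pi))-6\gamma$. Since $\phi$ is affine and at most $1$, averaging (2) gives $\mathbb E[G(c)]\ge x+\gamma$. It follows that $\Pr[G(c)\ge x]\ge\gamma$. Indeed, this is immediate if $x\le0$, and otherwise $\mathbb E[G]\le x+\Pr[G\ge x]$.

Every $p\in c\cap V$ has $\hat L(p)\ge G(c)$, so each cell with $G(c)\ge x$ is dead after Step 5. Finally, $\gamma=3m\tau\ge(3j+1)\tau$ by Lemma 4.2. ∎

**Lemma 4.4.** *No call makes more than $k$ passes.*

*Proof.* Fix a call Extend$(\lambda,j)$. Let $\nu_g(s)$ be the expected number of visits to $s$ in a run of $g$, counting the halting state. Consider the potential
$$\Psi=\sum_s\nu_g(s)\,\big(1-\mathbb E_{c\sim\lambda}[\mathrm{wd}_V(c,s)]\big)\in[0,T].$$
Extending $g$ only prolongs its runs, and shrinking $V$ only reduces widths. So $\Psi$ never decreases during the call.

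Suppose a recursive call changes $V$ to $V'$, and the next pass gets past Step 1. Draw $(c,s,\sigma)$ as in the definition of that call's split. With respect to $V'$, the child $c^\sigma$ is dead with probability at least $(3j+4)\tau$, by Lemma 4.3. The parent $c$ is dead with probability at most $(3j+3)\tau$, by (1). So with probability at least $\tau$, the child is dead and the parent is alive.

In that event, one end of the parent's interval at $s$ has moved inward by at least $\eta/8$. Hence
$$\mathbb E_{s\sim\mu,\,c\sim\lambda}[\mathrm{wd}_V(c,s)-\mathrm{wd}_{V'}(c,s)]\ge\tau\eta/8.$$
The halting probability was at least $\gamma$, so $\nu_g\ge\gamma\mu$. Therefore $\Psi$ has increased by at least $\gamma\tau\eta/8$.

A call that starts $k+1$ passes has $k-1$ such increases. Their sum would exceed $T$. ∎

*Proof of Theorems 3.1 and 3.2.* By Lemmas 4.2 and 4.4, an accurate run ends after at most $k+k^2+\dots+k^m<N$ passes.

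Until the first failure of (a)–(c), every distribution $\mu$ in use comes from a partial policy that halts with probability at least $\gamma$. A pass, including Step 5, then uses at most $3nm/\gamma$ episodes in expectation. By Markov's inequality and Lemma 4.1, with probability at least $9/10$ the run is accurate and uses at most
$$60Nnm/\gamma=(Tm/\gamma)^{O(m)}$$
episodes.

Consider such a run. Lemma 4.3 applied to the first call shows that the cell $F$ is dead at the end, that is, $V=\emptyset$. Let $\pi_1,\dots,\pi_M$ be the recorded policies and $\hat L_1,\dots,\hat L_M$ their empirical losses. There are finitely many, so the minimax theorem and the definition of $\epsilon$ give a finitely supported distribution $\rho$ on $\Pi$ with
$$\mathbb E_{h\sim\rho}\,\mathbb E_{s\sim d_{\pi_i}}[\ell(s,h)]\le\epsilon+\gamma\qquad\text{for all }i.$$

The function $p=\mathbb E_{h\sim\rho}[h]$ belongs to $F$, so it was removed when some $\pi_i$ was recorded. By convexity and (c),
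$$\phi(\hat L_i(\pi_i))-6\gamma\le\hat L_i(p)\le\epsilon+2R_n+2\gamma.$$
The output has the smallest recorded loss, and $\phi$ is increasing with slope at most $1$. Using (c) again,
$$\phi(L(\hat\pi))\le\epsilon+2R_n+9\gamma. \tag{3}$$

For Theorem 3.1, take $\eta=1/\lceil12/\alpha\rceil$, $\gamma=\eta/(24T)$ and $m=\Theta(d/\eta^2)$ with $m\ge d$. Then $2R_n\le\gamma$ and $(\frac12-2\eta)^{-1}\le2+\alpha$. So (3) gives $L(\hat\pi)\le(2+\alpha)\epsilon+30\gamma$, and $30\gamma\le1/T$.

For Theorem 3.2, take $\eta=1/\lceil3/\alpha\rceil\in[\alpha/4,\alpha/3]$ and $\gamma=\eta/24$. Then $R_n\le R_m<\eta/16$, and (3) gives $L(\hat\pi)\le\epsilon+3\eta\le\epsilon+\alpha$. ∎

### 4.3 Classes of Large Dimension

We now prove Theorem 3.3. The idea is to divide an episode into $b$ phases of $b$ mistakes each. Random deviations from the expert cover one phase at a cost of $T^{O(b)}$ episodes, and each phase needs one level of recursion. Set
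$$b=\lceil\sqrt{3T/\kappa}\,\rceil\le T,\qquad\gamma=\frac1{5T^3},\qquad\beta=\frac{\gamma}{7b^3T^{b+1}},$$
and let $n=\lceil C_0d/\beta^3\rceil$ and $R=\lceil d\ln(n+1)/\gamma^2\rceil$.

A step is in *phase $j$* if the number of mistakes made before it lies in $[(j-1)b,\,jb)$. Define the truncated loss
$$\tilde L_\pi(p)=\frac1T\,\mathbb E_\pi\Big[\sum_{t\text{ in phases }1,\dots,b}\ell(s_t,p)\Big].$$
If $\pi$ makes $M$ mistakes in an episode, then $\min(M,b^2)$ of them fall in these phases. Since $M\le T$,
$$L(\pi)\le\max(1,T/b^2)\,\tilde L_\pi(\pi)\le(\kappa/3)\,\tilde L_\pi(\pi). \tag{4}$$

**The Algorithm.** A call at depth $j$ holds a finite partition $P_j$ of $\Pi$, a representative $h_c$ of each part $c$, a distribution $\lambda_j$ on $P_j$, the vote $f_j=\sum_c\lambda_j(c)h_c$, and a policy $\pi_j$. It also knows the policies of the calls above it. Initially $P_0=\{\Pi\}$ and $\pi_0=f_0$.

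A call at depth $b$ is a *leaf*. It runs $\pi=\pi_b$ for $n$ episodes and estimates $\tilde L_\pi$ from one uniformly chosen step of each. A call at depth $j-1<b$ does the following.

1. Define an exploration policy. It uses $\pi_i$ in phase $i$ for each $i<j$. Afterwards it follows the expert, except at a set of times drawn uniformly from the subsets of $\{1,\dots,T\}$ with fewer than $b$ elements. Let $\nu_j$ be its average state distribution.
2. Draw $n$ states from $\nu_j$. Form $P_j$ by dividing each part of $P_{j-1}$ according to the labels its members give these states.
3. For $R$ rounds, run exponential weights inside each part of $P_{j-1}$, over its at most $(n+1)^d$ subparts. In each round, obtain $\lambda_j$ by dividing the mass $\lambda_{j-1}$ of each part according to the current weights. Set
$$\pi_j(s)=\begin{cases}\pi_{j-1}(s)&\text{if }|f_j(s)-f_{j-1}(s)|\le1/(6b),\\ I(f_j(s)\ge1/2)&\text{otherwise,}\end{cases}$$
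and make a call at depth $j$. Charge each $c\in P_j$ the estimated value of
$$x(c)=\inf_{h\in c}\ \operatorname{avg}_\pi\tilde L_\pi(h),$$
where the average is over the leaves of that call.

The output is the leaf policy with the smallest estimate of $\tilde L_\pi(\pi)$.

With $M$ experts and losses in $[0,1]$, exponential weights has average regret at most $\sqrt{\ln M/(2R)}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Here this is at most $\gamma$.

We have $n=dT^{O(b)}$, and $R$ is polynomial in $d$ and $T$. There are at most $2R^b$ calls, so the algorithm uses $(dT)^{O(b)}$ episodes. Each sample gives uniform convergence to within $\beta$, except with probability $O(e^{-n\beta^2/2})$. By a union bound, with probability at least $9/10$:

- all estimates at the leaves are accurate to within $\gamma$;
- any two members of the same part of $P_j$ disagree with probability at most $\beta$ under $\nu_j$.

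We assume this event.

**Lemma 4.5.** *At every leaf, with $\pi=\pi_b$,*
$$\tfrac13\tilde L_\pi(\pi)\le\sum_{c\in P_b}\lambda_b(c)\inf_{h\in c}\tilde L_\pi(h)+\gamma.$$

*Proof.* Let $\sigma$ be the policy that uses $\pi_j$ in phase $j$. A history of $\sigma$ that ends at a state of phase $j$ contains fewer than $b$ mistakes from that phase. The exploration policy picks exactly the times of these mistakes with probability at least $T^{-b}$. So for every set $B$ of states,
$$\mathbb E_\sigma[\text{number of steps of phase }j\text{ in }B]\le T^{b+1}\nu_j(B). \tag{5}$$

Let $i>j$. The representatives of a part of $P_i$ and of its parent lie in the same part of $P_j$, so $\mathbb E_{\nu_j}|f_i-f_{i-1}|\le\beta$. By Markov's inequality, $\nu_j(\pi_i\ne\pi_{i-1})\le6b\beta$, and therefore $\nu_j(\pi\ne\pi_j)\le6b^2\beta$. By (5), the runs of $\pi$ and $\sigma$ can be coupled to agree throughout the first $b$ phases, except with probability $6b^3T^{b+1}\beta$.

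For $h,h'$ in the same part of $P_b$, this coupling and (5) with $B=\{h\ne h'\}$ give
$$|\tilde L_\pi(h)-\tilde L_\pi(h')|\le6b^3T^{b+1}\beta+bT^b\beta\le\gamma.$$

By induction on $j$, we have $|f_j(s)-\pi_j(s)|\le\frac12+\frac j{6b}$ at every state. So $\ell(s,f_b)\ge1/3$ wherever $\pi$ makes a mistake. Hence
$$\tfrac13\tilde L_\pi(\pi)\le\tilde L_\pi(f_b)=\sum_c\lambda_b(c)\tilde L_\pi(h_c),$$
and the lemma follows. ∎

*Proof of Theorem 3.3.* We claim that every call at depth $j$ satisfies
$$\tfrac13\operatorname{avg}_\pi\tilde L_\pi(\pi)\le\sum_{c\in P_j}\lambda_j(c)\,x(c)+(1+3(b-j))\gamma,$$
with averages over its own leaves. Lemma 4.5 is the case $j=b$.

To pass from $j$ to $j-1$, average the claim over the $R$ rounds, which have equally many leaves. Inside a part $c\in P_{j-1}$, the weighted average of $x$ exceeds the average for the best subpart by at most $3\gamma$. Of this, $\gamma$ is regret and $2\gamma$ is estimation error. An average of infima is at most the infimum of the average, so the value of the best subpart is at most $x(c)$ for the enclosing call. This proves the claim.

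At depth $0$ we have $x(\Pi)\le\epsilon$. Allowing $2\gamma$ for the final selection, $\tilde L_{\hat\pi}(\hat\pi)\le3\epsilon+14b\gamma$. By (4), $L(\hat\pi)\le\kappa\epsilon+1/T$. ∎

## 5 LOWER BOUND

We now prove Theorem 3.4. The system gives the policy a short series of tests, finds an input that the policy gets wrong, and repeats that input for the rest of the episode. The tests implement a counter with $q^m$ values, and each training episode advances the counter by at most one.

### 5.1 Construction

A state is a triple $(j,x,z)$, where $j\in\{1,\dots,d\}$, $x\in[0,1)$ is a dyadic rational, and $z$ is an integer *tag*. We call $(j,x)$ the *observation*. The class consists of the policies
$$h_\theta(j,x,z)=I(\theta_j\ge x),\qquad\theta\in[0,1)^d.$$
These are linear classifiers in the features $(e_j,x)\in\mathbb R^{d+1}$, and the class has VC dimension $d$.

Let $Q=q^m$ and $b=\lceil\log_2(16mQ)\rceil$, and let $r$ be the least odd integer above $8\ln(16T)$. Choose $C_1$ so that $mqbr\le K$. Note that $T\ge2br\ge200$.

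**Words.** Identify $v\in\{0,\dots,Q-1\}$ with its digits $(v_1,\dots,v_m)$ in base $q$, most significant first. For each $v<Q-1$, draw an independent uniform word $\omega_v\in\{0,1\}^b$. Its *color* is the last position $j$ with $v_j<q-1$. The binary expansion of $\theta_j$ is the concatenation of the words of color $j$, in increasing order of index. For $j>m$, set $\theta_j=0$.

**Tests.** To test a word $\omega_v$ of color $j$, let $a$ be the concatenation of the earlier words of that color. Start with an empty guess $\hat\omega$ and repeat the following $b$ times. Show the observation $(j,x)$ for $r$ steps, where $x$ has binary expansion $0.a\hat\omega1$, and append the majority of the learner's $r$ actions to $\hat\omega$. The test is *passed* if the final guess equals $\omega_v$.

While $\hat\omega$ is a prefix of $\omega_v$, the value of $h_\theta$ at the observation shown is the next bit of $\omega_v$. A failed test therefore has a *witness*, the observation shown for the first wrong bit. At the witness, the learner's majority disagreed with $h_\theta$.

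**Episodes.** For $j=1,\dots,m$ in turn, the system tests the words with indices
$$(v_1,\dots,v_{j-1},\,i,\,q-1,\dots,q-1),\qquad i=0,\dots,q-2.$$
At the first failure it sets $v_j=i$ and moves to the next digit. If all these tests are passed, it sets $v_j=q-1$. The tests take at most $K$ steps, during which the expert's action is always $0$.

Call the resulting number $v$ the *outcome*. If $v<Q-1$, the last failed test was that of $\omega_v$, and the system shows its witness for all remaining steps. If $v=Q-1$, it shows the observation $(1,0)$. During these remaining steps the expert agrees with $h_\theta$. Thus $h_\theta$ disagrees with the expert at most $K$ times on any trajectory, and $\epsilon\le K/T$.

The outcome has two properties.

- **(i)** If $v\ge1$, the test of $\omega_{v-1}$ was passed. Indeed, if $j$ is the last position with $v_j>0$, then $v-1=(v_1,\dots,v_{j-1},v_j-1,q-1,\dots,q-1)$.
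- **(ii)** Every word that appears in a prefix $a$ during the episode has index less than $v$. Indeed, if its color is $j$, its first $j$ digits precede $(v_1,\dots,v_j)$ lexicographically.

**Tags.** This process has a finite set $H$ of control states, which record the progress of the tests, the current guess and votes, and the last failed guess. Let $Z=32(QT)^2$, and draw a uniformly random bijection $\psi$ from $H\times\{1,\dots,Z\}$ to the tags $\{1,\dots,|H|Z\}$. At each step, in control state $y$, the system draws a fresh uniform $i\le Z$ and shows the tag $\psi(y,i)$.

The tag determines the control state. So for fixed words and $\psi$, the system is a fully observed, time-homogeneous Markov decision process, and the expert is stationary and deterministic.

### 5.2 Analysis

*Proof of Theorem 3.4.* Number the training episodes $0,\dots,N-1$, where $N\le Q-2$. Add an evaluation episode, numbered $N$, in which $\hat\pi$ is run. We show that this episode has at least $T/16$ mistakes, outside four events that each have probability at most $1/16$.

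*The tags carry no information.* There are at most $QT$ steps in all. Reveal $\psi$ only as it is used. At each step, the pair $(y,i)$ has occurred before with probability at most $QT/Z$. Otherwise its tag is uniform over the unused tags, and this distribution is within $QT/Z$ of uniform in total variation. We may therefore replace all tags by independent uniform ones, except on an event of probability $2(QT)^2/Z=1/16$. We do so from now on.

*The counter advances slowly.* Consider a modified system that, in episode $e$, declares every test of a word with index at least $e$ to be failed. If such a guess happens to be correct, its witness is taken to be $(1,0)$. By (i), the outcome of episode $e$ is at most $e$. By (ii), the tests of that episode depend on the words only through $\omega_0,\dots,\omega_{e-1}$. The remaining steps depend on them only through $\omega_0,\dots,\omega_e$.

By induction, the guesses of episode $e$ are independent of the words with index at least $e$. At most $m$ such words are tested in the episode, since each of these tests fails. So the real and modified systems behave identically in all $N+1$ episodes, except with probability $(N+1)m2^{-b}\le1/16$. When they do, the evaluation episode has outcome at most $N<Q-1$, and it ends by repeating a witness.

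*The policy often errs at the witness.* In the real system, condition on the words and on $\hat\pi$. The policy is stationary and the tags are independent. So each time an observation $o$ is shown, $\hat\pi$ disagrees with $h_\theta$ independently, with a probability $p(o)$ that depends only on $o$. If $p(o)<1/4$, a majority of $r$ actions disagrees with $h_\theta$ with probability at most $e^{-r/8}\le1/(16T)$. There are at most $T$ majorities. Except with probability $1/16$, every witness therefore has $p(o)\ge1/4$.

*The mistakes accumulate.* The witness is shown at least $T/2$ times. If $p(o)\ge1/4$, Hoeffding's inequality gives at least $T/16$ mistakes, except with probability $e^{-T/64}\le1/16$.

Hence the evaluation episode has at least $T/16$ mistakes with probability at least $3/4$. For any fixed system and any policy with $L(\hat\pi)<1/64$, Markov's inequality bounds this probability by $1/4$. It follows that $L(\hat\pi)\ge1/64$ with probability at least $1/2$ over the words, $\psi$ and the training run. Some fixed choice of the words and $\psi$ attains this bound. ∎

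## 6 FUTURE WORK

We have shown that finite VC dimension suffices to learn a stationary deterministic policy with linear growth of errors from polynomially many episodes in the horizon. We have also determined the optimal number of episodes up to logarithmic factors in the exponent. Several quantitative questions remain: whether the degree $O(d)$ can be lowered to $d+O(1)$, whether the factor $2$ in Theorem 3.1 can be improved, and how the cost in Theorem 3.2 should depend on the accuracy.

Our algorithms are not practical for large classes, and Theorem 3.4 shows that no fully general method can be. Its systems, however, use features of very high precision and actively search for the policy's errors. It would be useful to identify natural conditions on the dynamics under which the recursion in RePEx stays shallow.
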